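# Partial Feedback with Recording Errors: A Sharp Exponential Barrier to Exploration-Based Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lender learns whether an applicant repays only by granting the loan. Keswani, Mehrotra, and Celis proposed collecting the missing outcomes through exploration while bounding the false discovery rate (FDR) in every iteration. They left errors in the collected outcomes to future work. We show that no algorithm can keep both their FDR guarantee and their polynomial convergence time under such errors. Suppose that, in each batch of $n$ individuals, up to $\eta n$ successes may be recorded as failures. Even for arbitrarily small $\eta$, learning on a finite domain $D$ can take $e^{\Theta(|D|)}$ iterations, however large the batches are. For linear classifiers on $d$ Gaussian features, we determine the exact error rate at which the number of iterations jumps from constant to exponential, and the exact exponent beyond it. The barrier disappears if the FDR is bounded cumulatively instead of in each iteration.

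## 1 Introduction

Institutions that screen people for loans or jobs often train their decision rules on their own past cases. These cases say nothing about the people who were turned away. A group that was excluded in the past can therefore remain excluded, even if many of its members would succeed.

The institution can obtain the missing outcomes by accepting some of these people, but it can tolerate only a limited number of failures. Keswani, Mehrotra, and Celis [1] formalize this limit as a bound on the FDR of every iteration. Their algorithm spends the slack left by reliable decisions on exploration. On a finite domain $D$, with uniform exploration, their convergence guarantee takes effect after $O(|D|)$ iterations, with batches of size nearly linear in $|D|$ [1, Theorems 4.1 and 4.3].

These guarantees assume accurate records, and [1, Section 8] proposes removing that assumption. Consider a bank whose staff distrust loans made outside its established policy and mark a few repaid ones as delinquent each year. The marks affect a tiny share of the applicant pool. However, exploratory loans are also a tiny share of the pool, so the marks can erase all evidence in favor of the excluded group.

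The bank seems to have ways around this. It can concentrate its exploration, change its strategy every year, or draw on a larger pool. *Can any such strategy tolerate a small rate of recording errors while bounding the FDR in every iteration and converging in a reasonable number of iterations?*

### 1.1 Our Contributions

We show that the answer is no, and we determine how long convergence takes. Let $b$ be the fraction of a batch that the FDR bound initially leaves for exploration (Section 2).

For any class of finite VC dimension, one iteration of uniform exploration loses about $\eta/b$ in utility (Theorem 4.3). On a finite domain, improving this by more than a constant factor requires $e^{\Omega(|D|)}$ iterations (Theorem 4.1). Exponentially many iterations do reduce the loss to about $\eta$, so the iteration complexity is $e^{\Theta(|D|)}$ (Corollary 4.4).

Our main result concerns linear classifiers (Theorem 4.2). Suppose the excluded group is a fraction $q$ of the population and has $d$ standard Gaussian features. Its successful members form an unknown halfspace of probability $\kappa$. For batches with $n/d\to\infty$, the number of iterations needed to find this halfspace approximately is as follows.

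| Error rate | Number of iterations |
|---|---|
| $\eta<b\kappa$ | $O(1)$, independent of $d$ |
| $b\kappa<\eta<\min\{b,q\kappa\}$ | $(1-r_*^2)^{-d/2+o(d)}$ |
| $\eta\ge\min\{b,q\kappa\}$ | more than $e^{Cd}$ for every constant $C$ |

Here $r_*$ is the correlation at which two Gaussian halfspaces, of probabilities $b/q$ and $\kappa$, have an intersection of probability $\eta/q$. With any smaller exponent, the institution gains essentially no utility on the excluded group.

The lower bounds are information-theoretic. They hold when the errors follow a simple public rule that does not depend on the unknown halfspace. They also depend on the feature that distinguishes [1] from earlier approaches: if the FDR bound is cumulative, a constant number of iterations suffices (Theorem 4.3).

### 1.2 Related Works

Our model is that of [1], with recording errors added. Bechavod et al. [2] study fair learning with the same feedback, but begin by accepting everyone, which a per-iteration FDR bound forbids. Gu et al. [3] obtain asymptotic control of the cumulative FDR and minimax regret bounds for treatment selection, without corrupted outcomes.

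With full feedback, corrupting an $\eta$ fraction of the sample costs $O(\eta)$ in accuracy with polynomially many samples [4]. Chen, Du, and Jamieson [5] obtain a comparable guarantee in active learning, against an adversary that acts before the learner's queries. Diakonikolas, Kane, and Ma [6] prove a label lower bound of roughly $d/\kappa$ for actively learning Gaussian halfspaces from a polynomial-size pool. To our knowledge, no earlier work gives an exponential lower bound for FDR-constrained exploration with recording errors, or identifies the threshold and exponent above. Section 6 credits the antecedents of our proof techniques.

## 2 Model, Stakeholders, and Recording Errors

An individual has features $X\in\mathcal X$, a group $Z\in[p]$, and an outcome $Y\in\{0,1\}$, drawn from an unknown distribution $\mu$. We call $Y=1$ a *success*. A *rule* $\pi:\mathcal X\times[p]\to[0,1]$ specifies acceptance probabilities, and a *classifier* is a $\{0,1\}$-valued rule. Let $\mathcal F$ be a class of classifiers.

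### 2.1 Utility, False Discovery Rate, and Benchmark

**Definition 2.1 (Utility and surplus).** For fixed $\theta,\alpha\in(0,1)$, let
$$\mathrm{Util}(\pi)=\mathbb E[\pi(X,Z)(Y-\theta)],\qquad \mathrm{Sur}(\pi)=\mathbb E[\pi(X,Z)(Y-1+\alpha)].$$
We write $\mathrm{Util}(\pi,z)$ for the utility conditional on $Z=z$.

Up to scale, utility is the revenue metric of [1]. If a failure costs $c_1$ and a success earns $c_2$, then $\theta=c_1/(c_1+c_2)$. A rule has FDR at most $\alpha$ exactly when its surplus is nonnegative. Recording errors distort both quantities, so our benchmark allows a tolerance in both.

**Definition 2.2 (Loss).** A rule $\pi$ has *loss at most* $\ell$ if $\mathrm{Sur}(\pi)\ge0$ and $\mathrm{Util}(\pi)\ge\mathrm{Util}(h)-\ell$ for every $h\in\mathcal F$ with $\mathrm{Sur}(h)\ge\ell$.

### 2.2 Stakeholders and Iterations

As in [1, Theorem 4.3], the institution starts with a classifier that has some FDR slack.

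**Assumption 2.3.** A given $f_0\in\mathcal F$ accepts with probability at least $\lambda\in(0,1)$ and has FDR at most $\alpha_0\in[0,\alpha)$.

Define
$$\rho=\lambda(\alpha-\alpha_0),\qquad b=\frac{\rho}{1-\alpha},\qquad q=1-\lambda .$$
Then $\mathrm{Sur}(f_0)\ge\rho$, which pays for accepting an extra fraction $b$ of the population even if all of them fail. We assume $b<q$, since otherwise the rule that accepts everyone is feasible.

In iteration $t$, the institution sees the features and groups of $n$ fresh i.i.d. individuals and accepts a subset $L_t$. It may use the whole batch, its history, randomness, and unlimited computation. It then receives a record of each outcome in $L_t$. After at most $T$ iterations, it outputs a rule $\widehat\pi$.

**Definition 2.4 (Recorder).** In each iteration, an *$\eta$-recorder* changes at most $\eta n$ successes in $L_t$ to failures and reports the other outcomes correctly. Its choice may depend on $\mu$ and on everything that has happened so far.

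**Definition 2.5 (Safety).** Iteration $t$ is *compliant* if its true outcomes satisfy $\sum_{i\in L_t}(y_i-1+\alpha)\ge0$. An algorithm is *$\delta$-safe* if all its iterations are compliant with probability at least $1-\delta$, for every $\mu$ satisfying Assumption 2.3 and every $\eta$-recorder.

Compliance means that at most an $\alpha$ fraction of $L_t$ fails. By a union bound, a per-iteration guarantee as in [1, Theorem 4.1], with failure probability $\delta/T$, gives $\delta$-safety.

### 2.3 Instances with an Excluded Group

Our hard instances have two groups and $f_0=\mathbf 1[z=1]$. For a distribution $P$ on $\mathcal X$ and a set $H\subseteq\mathcal X$, define $\mu_H$ as follows.

- Group 1 has probability $\lambda$, and $X\sim P$ independently of the group.
- In group 1, $Y$ is Bernoulli with mean $1-\alpha_0$, independently of $X$.
- In group 2, $Y=\mathbf 1[X\in H]$.

Every $\mu_H$, including $\mu_\emptyset$, satisfies Assumption 2.3. Historical data collected by $f_0$ has the same distribution for every $H$, so it does not affect our lower bounds.

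For these instances we fix $\kappa$ and assume $0<\kappa\le\theta\le1-\alpha_0$. The set $H$ will have probability about $\kappa$. Let $f_H$ accept group 1 together with the members of group 2 whose features lie in $H$. Under $\mu_H$, it maximizes utility on each group, and
$$\mathrm{Util}(f_H,2)=(1-\theta)P(H),\qquad \mathrm{Sur}(f_H)=\rho+\alpha qP(H).\tag{1}$$
We measure the exploration and error budgets relative to group 2 by setting
$$\beta=b/q\in(0,1),\qquad \nu=\eta/q .$$

The *skeptical recorder* erases as many group-2 successes as its budget allows, in order of arrival. For a set $S$ of individuals, $S\cap H$ denotes those whose features lie in $H$.

Throughout, $\alpha,\alpha_0,\lambda,\theta,\kappa,\eta$, and the tolerance $\varepsilon\in(0,1)$ are constants known to the institution. Unspecified constants may depend on them.

## 3 Our Framework

We now describe the algorithm that matches our lower bound for linear classifiers. Let $\mathcal X=\mathbb R^d$, and let $\bar\Phi$ be the upper tail function of the standard normal distribution. For a unit vector $w$, put
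$$H_w^a=\{x:\langle w,x\rangle\ge\bar\Phi^{-1}(a)\},\qquad H_w=H_w^\kappa .$$

To *deploy* $\pi$ is to accept each individual independently with probability $\pi(x,z)$. A *capped deployment* of a rule $\pi\ge f_0$ first draws these decisions. If more than $\beta''qn$ individuals with $f_0=0$ would be accepted, the cap *binds* and the institution uses $f_0$ instead. Here $\beta''<\beta$ is a constant.

Let $\widetilde y_i$ denote the recorded outcomes. The *recorded surplus* of iteration $t$ is $\frac1n\sum_{i\in L_t}(\widetilde y_i-1+\alpha)$, and its *recorded utility* is $\frac1n\sum_{i\in L_t}(\widetilde y_i-\theta)$.

> **Algorithm 1: Search, shortlist, and validate**
>
> **Input:** constants $r\in[0,1)$, $0<\beta'<\beta''<\beta$, and $\xi,\zeta\in(0,1)$; integers $k,m$.
>
> *Search:*
> 1. For up to $\lceil d^2(1-r^2)^{-d/2}\rceil$ iterations, draw a uniformly random unit vector $u$ and make a capped deployment of $f_{H_u^{\beta'}}$. If $r=0$, instead make one capped deployment of $f_0+\beta'(1-f_0)$.
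> 2. Stop at the first iteration with at least $\xi qn$ recorded successes in group 2. Let $S$ consist of $\lfloor\xi qn\rfloor$ of them.
>
> *Shortlist:*
>
> 3. Find a subspace $E$ of dimension less than $k$ such that every unit vector $v$ with $S\subseteq H_v$ satisfies $\|\mathrm{Proj}_Ev\|>\cos\zeta$.
> 4. Let $\mathcal N$ be a smallest net of angular radius $\zeta$ for the unit sphere of $E$.
>
> *Validate:*
>
> 5. For each $v\in\mathcal N$, run $\mathrm{Validate}\big(f_0+s_0(f_{H_v}-f_0),\,f_{H_v}\big)$, where $s_0=\min\{1,\beta'/\kappa\}$.
> 6. Output the classifier with the highest score among those not rejected.
>
> If a step cannot be completed, output $f_0$.
>
> **Subroutine $\mathrm{Validate}(\pi_0,h)$.** For $j=0,\dots,m$, deploy $\pi_j=\pi_0+\frac jm(h-\pi_0)$, capping only the first deployment. Stop and reject $h$ if the cap binds or a recorded surplus is below $3/m$. Otherwise, the *score* of $h$ is the last recorded utility.

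**Search (Steps 1–2).** The algorithm spends its exploration budget on a random halfspace. Eventually one such halfspace contains more successes than the recorder can erase.

**Shortlist (Steps 3–4).** The recorder chooses which successes remain visible, so $S$ may be very unrepresentative. Nevertheless, the directions consistent with $S$ lie near a subspace of constant dimension. This leaves a constant number of candidates.

**Validation (Steps 5–6).** The algorithm moves toward each candidate in small steps. Records can only understate surplus, so a sufficiently positive recorded surplus certifies the next step.

## 4 Theoretical Results

Our first result is a lower bound in the finite-domain setting of [1]. It applies to every algorithm and every batch size.

**Theorem 4.1 (Exponential barrier on finite domains).** *Suppose $\eta>b\kappa$. There is $c>0$ such that the following holds whenever $\mathcal X=[N]$ and $M=\min\{n,N\}$ is sufficiently large. For every $\delta$-safe algorithm with $T\le e^{cM}$, there are $P$ and $H$ with $|P(H)-\kappa|\le\varepsilon$ for which, under $\mu_H$ and the skeptical recorder, with probability at least $1-\delta-e^{-cM}$,*
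$$\text{no success in group 2 is ever recorded}\quad\text{and}\quad \mathrm{Util}(\widehat\pi,2)\le\varepsilon.\tag{2}$$

By (1), the optimal utility on group 2 is about $(1-\theta)\kappa$. The algorithm loses essentially all of it. Moreover, at most $\eta n$ of the roughly $q\kappa n$ qualified members of that group are accepted in any iteration.

Our next result gives the exact exponent for linear classifiers. For standard normal variables $G,G'$ with correlation $r\in[0,1]$, define
$$\Gamma_r(a,\kappa)=\Pr[G\ge\bar\Phi^{-1}(a),\ G'\ge\bar\Phi^{-1}(\kappa)].$$
Plackett's identity [7] states that $\partial\Gamma_r/\partial r$ is the joint density of $(G,G')$ at the two thresholds. Hence, for $a\in(0,1)$ and $r<1$,
$$0<\frac{\partial\Gamma_r(a,\kappa)}{\partial r}\le\frac1{2\pi\sqrt{1-r^2}}.\tag{3}$$
In particular, $\Gamma_r(a,\kappa)$ increases strictly and continuously from $a\kappa$ to $\min\{a,\kappa\}$. Define
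$$I=\begin{cases}0&\text{if }\nu\le\beta\kappa,\\ -\tfrac12\ln(1-r_*^2),\ \text{ where }\Gamma_{r_*}(\beta,\kappa)=\nu,&\text{if }\beta\kappa<\nu<\min\{\beta,\kappa\},\\ \infty&\text{if }\nu\ge\min\{\beta,\kappa\}.\end{cases}$$

**Theorem 4.2 (Exact exponent for linear classifiers).** *Let $P$ be the standard Gaussian distribution on $\mathbb R^d$. Let $d\to\infty$ and $n/d\to\infty$.*

*(a) If $\limsup(\ln T)/d<I$, then for every $\delta$-safe algorithm there is a unit vector $w$ such that, under $\mu_{H_w}$ and the skeptical recorder, (2) holds with probability at least $1-\delta-o(1)$.*

*(b) If $I<\infty$, then Algorithm 1, with suitable constants, is $o(1)$-safe and uses at most $e^{(I+\varepsilon)d}$ iterations. If $\nu<\beta\kappa$, it uses $O(1)$ iterations. Under every $\mu_{H_w}$ and every $\eta$-recorder, with probability $1-o(1)$ its output satisfies*
$$\mathrm{Sur}(\widehat\pi)\ge0,\qquad \mathrm{Util}(\widehat\pi,2)\ge(1-\theta)\kappa-\nu-\varepsilon .$$

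Thus, when $\nu<(1-\theta)\kappa$, the attainable utility on group 2 jumps at exponent $I$ from zero to within $\nu$ of optimal. Safety in (b) holds for all distributions satisfying Assumption 2.3, Gaussian or not.

For example, let $\alpha=0.15$, as in the experiments of [1]. Suppose $f_0$ accepts 20% of applicants with FDR $0.1$, and a fifth of the other applicants would succeed. The exponential regime then begins at $\eta\approx0.24\%$. Errors at about this rate conceal qualified people who make up 16% of all applicants.

Our final theorem gives upper bounds for general classes and shows which parts of the model cause the barrier.

**Theorem 4.3 (Upper bounds for general classes).** *Suppose Assumption 2.3 holds and $\mathcal F$ has VC dimension $V$. There is a constant $C$ such that each loss bound below holds with probability at least $1-\delta$, against every $\eta$-recorder.*

*(a) If $n\ge C(V+\ln(2/\delta))$, a $\delta$-safe algorithm attains loss at most $\eta/b+\varepsilon$ in one iteration.*

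*(b) If $\mathcal F$ is finite, $\eta+\varepsilon\le\rho$, and $n\ge C\ln(2|\mathcal F|/\delta)$, a $\delta$-safe algorithm attains loss at most $\eta+\varepsilon$ in $|\mathcal F|(\lceil4/\varepsilon\rceil+1)$ iterations.*

*(c) With $n$ as in (a), a $\delta$-safe algorithm attains loss at most $\eta+\varepsilon$ in at most $\lceil2/\rho\rceil+1$ iterations under either of these changes to the model:*

- *compliance at time $t$ is required only of the cumulative set $L_1\cup\dots\cup L_t$;*
- *the recorder must name the at most $\eta n$ individuals whose records it may alter before the institution tosses its coins for that iteration.*

**Corollary 4.4 (Iteration complexity on finite domains).** *Let $\mathcal F$ consist of all classifiers on $D=[N]\times\{1,2\}$, with $f_0=\mathbf 1[z=1]$ and $\theta\le1-\alpha_0$. Fix $\eta$ and $\ell$ with*
$$0<\eta<\min\{\rho,\theta b\},\qquad \eta<\ell<\min\{\alpha,1-\theta\}\,q\,\eta/b.$$
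*For a sufficiently large constant $C$ and every $n\ge C|D|$, the least number of iterations in which a $\frac14$-safe algorithm can guarantee loss at most $\ell$ with probability $\frac34$ is $e^{\Theta(|D|)}$.*

If $\theta\le1-\alpha$, we can let $\alpha_0$ approach $\alpha$ while keeping $\eta/b$ fixed. An arbitrarily small error rate then forces a constant loss for exponentially many iterations.

**Key proof technique.** Until it sees a success in group 2, a safe algorithm must act as though the whole group fails. It can therefore accept only about $bn$ of its members per iteration. The difficulty is to bound, over all such selections, the fraction of halfspaces that contain more than $\eta n$ of the selected people.

We show that the normals of these halfspaces all have a large projection onto one subspace of constant dimension. Otherwise, we could choose many normals, each with a small projection onto the span of its predecessors. Revealing the Gaussian coordinates in that order gives orthogonal martingale differences, and one bounded selection rule cannot correlate with all of them. The same lemma produces the shortlist in Algorithm 1.

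## 5 Proofs

We use Hoeffding's inequality and the following VC inequality [8, Theorem 6.8]. For a class of events of VC dimension $V$ and any $u\ge1$, with probability at least $1-e^{-u}$, all empirical frequencies in $n$ i.i.d. samples are within $C_0\sqrt{(V+u)/n}$ of their probabilities. Here $C_0$ is an absolute constant.

### 5.1 Proof of Theorem 4.1

Both lower bounds rely on the following reduction.

**Lemma 5.1.** *Let $H$ be a random set and let $\xi>0$ be a constant. Suppose that, with probability at least $1-\delta_1$, the features and groups of a batch have this property: every set $S$ of at most $(\beta+\xi)qn$ members of group 2 satisfies*
$$\Pr_H[\,|S\cap H|>\eta n\,]\le\delta_2.$$
*Run a $\delta$-safe algorithm on $\mu_H$ with the skeptical recorder. There is a random rule $\pi_\emptyset$, independent of $H$, such that, with probability at least $1-\delta-T(\delta_1+\delta_2+2e^{-\Omega(n)})$, no success in group 2 is recorded and $\widehat\pi=\pi_\emptyset$.*

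*Proof.* Couple this run with a *null run* on $\mu_\emptyset$, using the same features, groups, group-1 outcomes, and algorithmic coins. The null run is independent of $H$. Let $\pi_\emptyset$ be its output, and let $S_t$ be the members of group 2 that it accepts in iteration $t$.

Put $\gamma=(1-\alpha)q\xi/2$. Except with probability $e^{-2\gamma^2n}$, batch $t$ has at most $(\lambda+\gamma)n$ members of group 1. Conditional on the decisions, their outcomes are independent with mean $1-\alpha_0$. So, except with probability $2e^{-2\gamma^2n}$,
$$\sum_{i\in L_t,\ z_i=1}(y_i-1+\alpha)\le(\alpha-\alpha_0)(\lambda+\gamma)n+\gamma n\le(\rho+2\gamma)n .$$
Everyone in $S_t$ fails in the null run. Compliance therefore forces $(1-\alpha)|S_t|\le(\rho+2\gamma)n$, that is, $|S_t|\le(\beta+\xi)qn$.

By safety under $\mu_\emptyset$, except with probability $\delta+T(\delta_1+2e^{-2\gamma^2n})$, every batch has the assumed property and every $S_t$ obeys this bound. Condition on such a null run. Since $H$ is independent of it, with probability at least $1-T\delta_2$ we have $|S_t\cap H|\le\eta n$ for all $t$.

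On this event the two runs agree, by induction on $t$. Identical histories give identical decisions. The skeptical recorder then erases all of $S_t\cap H$, which gives identical records. ∎

*Proof of Theorem 4.1.* Set $\xi=(\nu-\beta\kappa)/3>0$ and $N'=\min\{N,\lfloor\xi^2q^2n\rfloor\}=\Theta(M)$. Let $P$ be uniform on $[N']$, and put each point of $[N']$ in $H$ independently with probability $\kappa$.

**Step 1 (Batches are balanced).** For $A\subseteq[N']$, the number of members of group 2 with features in $A$ exceeds $(|A|/N'+\xi)qn$ with probability at most $e^{-2\xi^2q^2n}\le e^{-2N'}$. Except with probability $\delta_1=e^{-N'}$, this happens for no $A$.

**Step 2 (Selections rarely contain many successes).** Fix such a batch and a set $S$ as in Lemma 5.1. Let $n_x$ count the members of $S$ with feature $x$, and let $\omega_x=\min\{1,n_xN'/(qn)\}$. Step 1, applied to $A=\{x:n_x>qn/N'\}$, gives $\sum_x(n_x-qn/N')_+\le\xi qn$. Therefore
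$$\frac{|S\cap H|}{qn}\le\frac1{N'}\sum_x\omega_x\mathbf 1_H(x)+\xi .$$
The average on the right has expectation at most $\kappa(\beta+\xi)\le\nu-2\xi$. By Hoeffding's inequality, the hypothesis of Lemma 5.1 holds with $\delta_2=e^{-2\xi^2N'}$.

**Step 3 (The output has low utility).** Conditional on $\pi_\emptyset$, its group-2 utility under $\mu_H$ is
$$\frac1{N'}\sum_x\pi_\emptyset(x,2)(\mathbf 1_H(x)-\theta).$$
This has nonpositive expectation because $\kappa\le\theta$. It exceeds $\varepsilon$ with probability at most $e^{-2\varepsilon^2N'}$. Also, $|P(H)-\kappa|>\varepsilon$ with probability at most $2e^{-2\varepsilon^2N'}$.

For sufficiently small $c$, Lemma 5.1 now shows that (2) and $|P(H)-\kappa|\le\varepsilon$ hold together with probability at least $1-\delta-e^{-cM}$. Averaging over $H$ gives the required fixed set. ∎

### 5.2 Proof of Theorem 4.2

Call a set $A$ of unit vectors *$(k,r)$-thin* if there is a subspace $E$ of dimension less than $k$ with $\|\mathrm{Proj}_Ew\|>r$ for all $w\in A$. Both parts of the theorem rest on the next lemma.

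**Lemma 5.2.** *In the setting of Theorem 4.2, fix $a,r,\xi\in(0,1)$ and let $k=\lceil\xi^{-2}\rceil$.*

*(i) For every $\pi:\mathbb R^d\to[0,1]$ with $\mathbb E_P\pi\le a$, the set $\{w:\mathbb E_P[\pi\mathbf 1_{H_w}]>\Gamma_r(a,\kappa)+\xi\}$ is $(k,r)$-thin.*

*(ii) With probability $1-e^{-\Omega(n)}$, a batch has the following property. For every set $S$ of at most $aqn$ members of group 2, the set $\{w:|S\cap H_w|>(\Gamma_r(a,\kappa)+\xi)qn\}$ is $(k,r)$-thin.*

*(iii) A uniformly random unit vector lies in a given $(k,r)$-thin set with probability at most $d^{O(1)}(1-r^2)^{d/2}$.*

We also need a guarantee for validation. It holds for every distribution and every $\eta$-recorder.

**Lemma 5.3.** *Except with probability $4(m+1)e^{-2n/m^2}$, a call to $\mathrm{Validate}(\pi_0,h)$ satisfies the following.*

*(i) Every iteration after the first is compliant.*

*(ii) If $h$ is not rejected, then $\mathrm{Sur}(h)\ge0$ and its score lies in $[\mathrm{Util}(h)-\eta-\frac1m,\ \mathrm{Util}(h)+\frac1m]$.*

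*(iii) If the cap does not bind and $\min\{\mathrm{Sur}(\pi_0),\mathrm{Sur}(h)\}\ge\eta+\frac4m$, then $h$ is not rejected.*

*Proof of Theorem 4.2(a), assuming Lemma 5.2.* By the definition of $I$, we can choose $r\in(0,1)$ with
$$\limsup\frac{\ln T}{d}<-\tfrac12\ln(1-r^2)\qquad\text{and}\qquad\Gamma_r(\beta,\kappa)<\nu .$$
Choose $\xi>0$ so small that $\beta+\xi<1$ and $\Gamma_r(\beta+\xi,\kappa)+\xi\le\nu$.

Let $H=H_w$ for a uniformly random $w$. By Lemma 5.2(ii) and (iii) with $a=\beta+\xi$, Lemma 5.1 applies with $\delta_1=e^{-\Omega(n)}$ and $\delta_2=d^{O(1)}(1-r^2)^{d/2}$. Since $n/d\to\infty$, its failure probability is $\delta+o(1)$.

It remains to bound the utility of $\pi_\emptyset$. Condition on it, and write $\pi=\pi_\emptyset(\cdot,2)$ and $a=\mathbb E_P\pi$. Under $\mu_{H_w}$,
$$\mathrm{Util}(\pi_\emptyset,2)\le\mathbb E_P[\pi\mathbf 1_{H_w}]-a\kappa .$$
The right side is zero if $a\in\{0,1\}$. Otherwise, (3) gives $\Gamma_\varepsilon(a,\kappa)\le a\kappa+\varepsilon/4$. Apply Lemma 5.2(i) and (iii) with $r=\varepsilon$ and $\xi=\varepsilon/2$. They show that the right side exceeds $\varepsilon$ with probability $o(1)$. Averaging over $w$ completes the proof. ∎

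*Proof of Theorem 4.2(b), assuming Lemmas 5.2 and 5.3.*

**Step 1 (Constants).** If $\nu<\beta\kappa$, take $r=0$. Otherwise, take $r\in(0,1)$ with $\Gamma_r(\beta,\kappa)>\nu$ and $-\frac12\ln(1-r^2)<I+\varepsilon$. In either case, continuity gives $0<\beta'<\beta''<\beta$ and $\xi>0$ such that
$$\min\{\beta',\kappa\}\ge\Gamma_r(\beta',\kappa)\ge\nu+2\xi.\tag{4}$$
Set
$$\zeta=\min\{\xi,\varepsilon/2\},\qquad \xi'=\tfrac12\big(\xi-\Gamma_{\cos\zeta}(\xi,\kappa)\big),\qquad k=\lceil\xi'^{-2}\rceil,\qquad m=\lceil4/(q\zeta)\rceil.$$
Here $\xi'>0$ because $\cos\zeta<1$. The size of $\mathcal N$ is bounded in terms of $k$ and $\zeta$, so validation takes $O(1)$ iterations. The claimed iteration bounds follow for large $d$.

**Step 2 (Safety).** Consider any $\mu$ satisfying Assumption 2.3. The individuals accepted by $f_0$ contribute an expected total surplus of at least $\rho n=(1-\alpha)\beta qn$. With probability $1-e^{-\Omega(n)}$, they contribute at least $(1-\alpha)\beta''qn$, and then a capped deployment is compliant. Lemma 5.3(i) covers the other deployments.

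There are $e^{O(d)}$ iterations and $n/d\to\infty$, so the algorithm is $o(1)$-safe. For the rest of the proof, let $\mu=\mu_{H_w}$. The same union bound lets us disregard events of probability $e^{-\Omega(n)}$ in each iteration.

**Step 3 (The search succeeds).** Suppose $r>0$, and let $v_d$ be the volume of the unit ball in $\mathbb R^d$. The spherical cap $\{u:\langle u,w\rangle\ge r\}$ projects onto a $(d-1)$-dimensional ball of radius $\sqrt{1-r^2}$. The sphere has area $dv_d\le2dv_{d-1}$. Hence this spherical cap has probability at least $(1-r^2)^{d/2}/(2d)$.

Except with probability $e^{-d/2}$, the search therefore either stops earlier or draws a direction with $\langle u,w\rangle\ge r$. In that iteration, the drawn decisions accept $\beta'qn$ members of group 2 in expectation. By (4), at least $(\nu+2\xi)qn$ of them succeed in expectation. The same holds for the single iteration used when $r=0$.

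By Hoeffding's inequality, the cap on acceptances does not bind and at least $(\nu+\xi)qn$ successes occur. At least $\xi qn$ of them are recorded, so the search stops.

**Step 4 (The shortlist contains a good candidate).** Recorded successes are true successes, so $S\subseteq H_w$. For large $n$, every $v$ with $S\subseteq H_v$ satisfies
$$|S\cap H_v|=\lfloor\xi qn\rfloor>\big(\Gamma_{\cos\zeta}(\xi,\kappa)+\xi'\big)qn .$$
Apply Lemma 5.2(ii) with $(\xi,\cos\zeta,\xi')$ in place of $(a,r,\xi)$. It shows that the subspace $E$ sought by the algorithm exists.

For any such $E$, the vector $w$ is within angle $\zeta$ of a unit vector in $E$. It is therefore within angle $2\zeta\le1$ of some $v\in\mathcal N$. Integrating (3) gives
$$P(H_v\setminus H_w)\le\kappa-\Gamma_{\cos2\zeta}(\kappa,\kappa)\le\zeta.\tag{5}$$

**Step 5 (The good candidate passes validation).** For this $v$ and any $s\in[s_0,1]$, we have $s\kappa\ge\min\{\beta',\kappa\}$. By (4) and (5),
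$$\begin{aligned}\mathrm{Sur}\big(f_0+s(f_{H_v}-f_0)\big)&=\rho+qs\big(P(H_v\cap H_w)-(1-\alpha)\kappa\big)\\&\ge q\big((1-\alpha)\beta+\alpha s\kappa-\zeta\big)\\&\ge q\big(\min\{\beta',\kappa\}-\zeta\big)\ \ge\ \eta+q\xi\ \ge\ \eta+4/m.\end{aligned}$$
The first deployment accepts $s_0\kappa qn\le\beta'qn$ members of group 2 in expectation, so its cap binds with probability $e^{-\Omega(n)}$. By Lemma 5.3(iii), $f_{H_v}$ is not rejected.

By Lemma 5.3(ii), the output has nonnegative surplus and utility at least $\mathrm{Util}(f_{H_v})-\eta-2/m$. All candidates agree on group 1, so (5) gives
$$\mathrm{Util}(\widehat\pi,2)\ge(1-\theta)\kappa-\zeta-\nu-\frac2{qm}\ge(1-\theta)\kappa-\nu-\varepsilon.\qquad∎$$

#### 5.2.1 Proof of Lemma 5.2

Call a sequence of unit vectors *spread* if the projection of each vector onto the span of its predecessors has norm at most $r$. A set containing no spread sequence of length $k$ is $(k,r)$-thin: take $E$ to be the span of a maximal spread sequence in it.

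**Step 1 (An inequality for spread sequences).** Let $w_1,\dots,w_k$ be spread, and put $K(x)=\sum_{j=1}^k\mathbf 1_{H_{w_j}}(x)$. We claim that every $\pi:\mathbb R^d\to[0,1]$ with $\mathbb E_P\pi\le a$ satisfies
$$\frac1k\,\mathbb E_P[\pi K]\le\Gamma_r(a,\kappa)+\frac\xi2.\tag{6}$$

For $X\sim P$, define
$$g_j=\Pr\big[X\in H_{w_j}\mid\langle w_1,X\rangle,\dots,\langle w_{j-1},X\rangle\big].$$
Write the projection of $w_j$ onto the span of its predecessors as $r_ju_j$, where $0\le r_j\le r$ and $u_j$ is a unit vector (arbitrary if $r_j=0$). Orthogonal Gaussian coordinates are independent, so
$$g_j=\bar\Phi\left(\frac{\bar\Phi^{-1}(\kappa)-r_j\langle u_j,X\rangle}{\sqrt{1-r_j^2}}\right).$$
This is a nonnegative, nondecreasing function of $\langle u_j,X\rangle$. Among $[0,1]$-valued functions of mean at most $a$, the indicator of $H_{u_j}^a$ therefore has the largest inner product with $g_j$. Consequently,
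$$\mathbb E_P[\pi g_j]\le\Gamma_{r_j}(a,\kappa)\le\Gamma_r(a,\kappa).$$

The variables $\Delta_j=\mathbf 1_{H_{w_j}}(X)-g_j$ are martingale differences, and $\mathbb E\Delta_j^2=\mathbb E[g_j(1-g_j)]\le1/4$. Orthogonality and the Cauchy–Schwarz inequality give
$$\mathbb E_P\Big[\pi\sum_j\Delta_j\Big]\le\Big(\sum_j\mathbb E\Delta_j^2\Big)^{1/2}\le\frac{\sqrt k}2\le\frac{k\xi}2 .$$
Since $K=\sum_j(g_j+\Delta_j)$, this proves (6). It follows that the set in (i) contains no spread sequence of length $k$, which proves (i).

**Step 2 (Arbitrary selections from a batch).** Consider the events $\{Z=2,\ K(X)\ge l\}$, over all $w_1,\dots,w_k$ and $l\in[k]$. By Sauer's lemma, they induce at most $k(es/(d+1))^{k(d+1)}$ patterns on $s\ge d+1$ points. As $k$ is constant, their VC dimension is $O(d)$.

By the VC inequality, with probability $1-e^{-\Omega(n)}$, each of these events contains at most $(P(K\ge l)+\xi/2)qn$ individuals of the batch. Fix such a batch, a set $S$ as in (ii), and a spread sequence $w_1,\dots,w_k$.

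Let $\pi$ place mass $a$ on the largest values of $K$, splitting ties fractionally. Then $\mathbb E_P[\pi\mathbf 1[K\ge l]]=\min\{a,P(K\ge l)\}$ for every $l$. Hence, by (6),
$$\begin{aligned}\sum_{j=1}^k|S\cap H_{w_j}|&=\sum_{l=1}^k|S\cap\{K\ge l\}|\\&\le qn\sum_{l=1}^k\Big(\min\{a,P(K\ge l)\}+\frac\xi2\Big)\\&=qn\Big(\mathbb E_P[\pi K]+\frac{k\xi}2\Big)\ \le\ k\big(\Gamma_r(a,\kappa)+\xi\big)qn.\end{aligned}$$
So the vectors $w_j$ cannot all lie in the set in (ii), which proves (ii).

**Step 3 (Thin sets have small measure).** Enlarge $E$ to dimension $k\ge2$. For a uniformly random $w$, the variable $\|\mathrm{Proj}_Ew\|^2$ has the beta density
$$\frac{u^{k/2-1}(1-u)^{(d-k)/2-1}}{B(k/2,(d-k)/2)},\qquad 0<u<1.$$
The reciprocal of the denominator is $O(d^{k/2})$. For large $d$, the numerator is at most $(1-r^2)^{(d-k)/2-1}$ on $[r^2,1]$. Integrating proves (iii). ∎

#### 5.2.2 Proof of Lemma 5.3

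Consider the true empirical surplus and utility of the decisions drawn from $\pi_j$. Each is an average of $n$ i.i.d. terms in an interval of length one. Except with the stated probability, both are within $1/m$ of their expectations in every iteration of the call. Recording lowers each by an amount in $[0,\eta]$.

If $\pi_j$ passes its test, then $\mathrm{Sur}(\pi_j)\ge2/m$. Since $|\pi_{j+1}-\pi_j|\le1/m$ pointwise, $\mathrm{Sur}(\pi_{j+1})\ge1/m$. The next true empirical surplus is thus nonnegative, proving (i). The same error bounds, applied to $\pi_m=h$, prove (ii).

Surplus is linear in the rule. Under the hypothesis of (iii), every $\pi_j$ therefore has surplus at least $\eta+4/m$. Its recorded surplus is at least $3/m$, so it passes. ∎

### 5.3 Proofs of Theorem 4.3 and Corollary 4.4

*Proof of Theorem 4.3(a).* Deploy $\pi=f_0+b(1-f_0)$. Its surplus is at least $\rho-b(1-\alpha)q=\lambda\rho>0$, so the iteration is compliant except with probability $e^{-\Omega(n)}$.

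For $h\in\mathcal F$, estimate utility and surplus by
$$\frac1n\sum_{i\in L_1}\frac{h(x_i,z_i)(\widetilde y_i-c)}{\pi(x_i,z_i)},$$
with $c=\theta$ and $c=1-\alpha$, respectively. With true outcomes, these estimates are unbiased. Each is a linear combination, with coefficients of magnitude at most $1/b$, of the frequencies of the four events $\{\text{accepted},\ h=1,\ f_0=j,\ Y=j'\}$. By the VC inequality, they are accurate to $\gamma=\varepsilon/3$ uniformly over $\mathcal F$. Recording lowers each estimate by at most $\Delta=\eta/b$.

Among classifiers with estimated surplus at least $\gamma$, output one with the highest estimated utility. Output $f_0$ if there is none. The output has nonnegative surplus. Every $h$ with $\mathrm{Sur}(h)\ge\Delta+2\gamma$ is eligible, and the output has utility at least $\mathrm{Util}(h)-\Delta-2\gamma$. So the loss is at most $\Delta+2\gamma$. ∎

*Proof of Theorem 4.3(b).* Take $m=\lceil4/\varepsilon\rceil$ and run $\mathrm{Validate}(f_0,h)$ for every $h\in\mathcal F$. No cap binds, and each deployment of $f_0$ is compliant except with probability $e^{-\Omega(n)}$.

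Apply Lemma 5.3 with a union bound over $\mathcal F$. The algorithm is $\delta$-safe, and every $h$ with $\mathrm{Sur}(h)\ge\eta+\varepsilon$ passes, including $f_0$. The classifier with the highest score has nonnegative surplus and utility at least $\mathrm{Util}(h)-\eta-2/m$ for every such $h$. ∎

*Proof of Theorem 4.3(c).* Under the cumulative constraint, deploy $f_0$ for $\lceil2/\rho\rceil$ iterations. Except with probability $O(e^{-\Omega(n)})$, each contributes a total surplus of at least $\rho n/2$. The accumulated surplus is then at least $n$, which pays for accepting an entire batch. Apply the argument of (a) to that batch, with $\pi=1$ and $\Delta=\eta$.

If the recorder names its individuals in advance, use the algorithm of (a). A named individual has weight $\mathbf 1[i\in L_1]/\pi(x_i,z_i)$. These weights are conditionally independent, have mean one, and lie in $[0,1/b]$. Their sum is at most $(\eta+\gamma)n$, except with probability $e^{-\Omega(n)}$. The argument of (a) therefore applies with $\Delta=\eta+\gamma$. ∎

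*Proof of Corollary 4.4.* Theorem 4.3(b), with $|\mathcal F|=2^{|D|}$ and $\varepsilon=\min\{\ell,\rho\}-\eta$, gives the upper bound.

For the lower bound, choose $\kappa<\eta/b$ close to $\eta/b$ and a new $\varepsilon$ so small that
$$\alpha q(\kappa-\varepsilon)>\ell\qquad\text{and}\qquad q\big((1-\theta)(\kappa-\varepsilon)-\varepsilon\big)>\ell .$$
Take the instance from Theorem 4.1. By (1), $\mathrm{Sur}(f_H)>\ell$. Since $f_H$ is optimal on group 1, event (2) implies $\mathrm{Util}(f_H)-\mathrm{Util}(\widehat\pi)>\ell$. For $T\le e^{cN}$, this event has probability at least $3/4-o(1)$. ∎

## 6 Other Related Work

**Label errors.** Our recorder is a one-sided, per-batch version of the adaptive label noise of Bshouty, Eiron, and Kushilevitz [4]. Blum and Stangl [9] study random relabeling of a disadvantaged group's successes as failures in offline learning.

**Safe exploration.** Conservative bandits [10] accumulate slack before exploring, as we do in Theorem 4.3(c). Pacchiano, Ghavamzadeh, and Bartlett [11] study per-round constraints and explore along segments from a safe baseline, as our validation step does. Saligrama [12] derives lower bounds from the principle that a learner must stay safe under an alternative until it has evidence against it. Lemma 5.1 uses the same principle.

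**Hidden-set lower bounds.** The skeptical recorder turns an iteration into a test that responds only when the accepted set contains enough successes, as in threshold group testing [13]. Given this reduction, the proof of Theorem 4.1 follows the hidden-set method for value-oracle lower bounds [14]. A related choice between amplified error and exponentially many queries occurs in misspecified linear bandits and reinforcement learning [15, 16]. There the amplification comes from the feature dimension, whereas here it comes from the FDR budget.

**Gaussian geometry and shortlists.** Bounding the number of orthogonal functions that correlate with one query is standard in statistical query lower bounds [17]. Lemma 5.2 applies this idea after Gaussian conditioning, which yields the exact exponent. The function $\Gamma_r$ is the extremal quantity in Borell's inequality [18], although we do not use that inequality. Producing a shortlist and then validating it is familiar from list-decodable learning [19].

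## 7 Discussion and Conclusion

With recording errors, an FDR bound in every iteration can keep a qualified subpopulation hidden for exponentially long. In the worst case, no strategy using polynomially many iterations improves on uniform exploration by more than a constant factor. Our results limit the extension proposed in [1] and make no claim about its error-free setting.

**Remedies.** Theorem 4.3(c) suggests two remedies. A regulator can let unused FDR slack carry over between periods. An institution can also try to make recording errors independent of its exploration lottery.

**Errors as a share of the records.** Suppose the institution must accept at least $\lambda'n$ people per iteration, and an $\eta'$ fraction of its records can be wrong. The recorder then has a budget of at least $\eta'\lambda'n$, so our lower bounds apply with $\eta=\eta'\lambda'$.

**Failure probability.** If each iteration may separately violate the FDR bound with probability $\delta'$, our lower bounds apply with $\delta=T\delta'$. They are informative while $T\delta'$ is small. This restriction is necessary, because such an algorithm could accept everyone in one randomly chosen iteration out of $\lceil1/\delta'\rceil$.

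**Limitations.** The lower bounds also hold when errors can go in both directions. The matching exponent uses the fact that recorded successes are real, and we have not determined the exponent for two-sided errors or for $n=\Theta(d)$. Our upper bounds count iterations and samples, and we do not claim that they are computationally efficient.
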